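\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A Short Convergence Proof for Split Federated Learning with Unstable Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split federated learning (SFL) over an unreliable network can lose an update during activation uploading, gradient downloading, or model aggregation. Wei et al.\ gave a convergence bound that accounts for all three failures under arbitrary client sampling. However, its derivation is long and passes through separate drift, variance, client-side, and server-side estimates. In this paper, we replace these estimates with one second-moment calculation for a single sampled update. The resulting proof is self-contained and yields a sharper bound, which implies the original for all parameter values. Like the original analysis, it concerns the recursion in which clients and failures are drawn afresh in every round. We show that the original inequality can fail if the draws are held over an aggregation interval, and we prove a replacement for that case.
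\end{abstract}

\section{Introduction}
Edge devices hold valuable training data but often cannot train a large model on their own. Split federated learning (SFL)~\cite{thapa} keeps the first layers of the model on the clients and moves the rest to an edge server, while a Fed server periodically merges the client-side layers. Each of the transmissions involved can fail. The main theorem of Wei et al.~\cite[Theorem~1]{wei} quantifies the effect of these failures on the average squared gradient norm, and it is the basis of their client sampling and model splitting scheme.

However, the proof in~\cite{wei} takes many steps. It bounds the drift of each client, decomposes the client-side and server-side updates into mean and variance, and estimates the gradient error on each side of the cut. The \textbf{main challenge} is to control two errors that appear unrelated: the noise caused by sampling and failures, and the bias caused by computing gradients at local models.

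Our observation is that one random variable controls both, namely the length of a single sampled and reweighted update. The length of the global step is at most an \emph{empirical mean} of copies of this variable. The weighted average length of the local steps is its \emph{conditional mean}. Since averaging cannot increase a second moment, one calculation bounds both. Our contributions are the following.

\begin{itemize}
\item We give a short proof of~\cite[Theorem~1]{wei}, contained entirely in Appendices~\ref{app:lemma} and~\ref{app:theorem}. It needs no drift lemma for individual clients, no mean--variance decomposition, and no separate server-side analysis.
\item The proof gives a stronger inequality. The variance constants and the maximum over clients disappear, and the drift term vanishes when aggregation takes place in every round.
\item We clarify the scope of the theorem. The analysis in~\cite{wei} treats the random draws as fresh in each round, whereas its pseudocode holds some of them over an aggregation interval. For held draws we give a counterexample and a corrected bound. Neither is needed for the main proof.
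\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} specifies the model. Section~\ref{sec:analysis} states the convergence bound and compares the proofs. Section~\ref{sec:held} treats held draws, and Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\centering
\caption{Main Notation.}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$N$, $K$ & Numbers of clients and of draws per round\\
$m_i$, $q_i$ & Weight and sampling probability of client $i$\\
$p_i$, $\varphi_i$, $a_i$ & Upload, download, aggregation failure rates\\
$L$, $L_c^i$, $L_c$ & Model depth, cut of client $i$, deepest cut\\
$\gamma$, $I$, $R$ & Learning rate, aggregation interval, horizon\\
$\pi_{ij}$ & Delivery probability for layer $j$ of client $i$\\
$P_l$ & Projection onto layers $1,\dots,l$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
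\textbf{Convergence analysis of FL.}
Telescoping a descent inequality is the standard way to analyze nonconvex stochastic gradient descent (SGD)~\cite{ghadimi}. Ajalloeian and Stich~\cite{ajalloeian} give a version for biased gradients, of which our inequality~\eqref{eq:descent} is a routine variant. Comparing local models with a virtual global sequence is the perturbed iterate method of Mania et al.~\cite{mania}, applied to local SGD by Stich~\cite{stich} and Yu et al.~\cite{yu}. We borrow this outline, including the idea of unrolling both sequences back to the last aggregation. The simplest earlier proof of this type that we know is the one in~\cite{yu}, which has no sampling, failures, or model splitting.

\textbf{Client sampling.}
Inverse-probability weighting comes from survey sampling~\cite{hansen,horvitz}. Zhao and Zhang~\cite{zhaozhang} use the second moment of the weighted estimator to design importance sampling for SGD, and Luo et al.~\cite{luo} develop this approach for client sampling in federated learning (FL). That second-moment formula is classical. Our simplification is to let it control the local steps as well. Jhunjhunwala et al.~\cite{fedvarp} point out that the partial participation term in the error bound of federated averaging grows with the number of local steps. This effect underlies Section~\ref{sec:held}.

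\textbf{Model splitting.}
Han et al.~\cite{han} analyze SFL with heterogeneous data and partial participation. Lin et al.~\cite{adaptsfl} derive a bound that depends on the cut layer, on which~\cite{wei} builds. More recently, Li et al.~\cite{splitcom} treat reused activations, and Zhao et al.~\cite{migration} treat client-specific cuts that change over time. Both use a drift lemma and a variance assumption, and neither theorem covers the three failure modes. We are not aware of another proof of the theorem of~\cite{wei}.

\section{Preliminaries and System Model}\label{sec:model}
\subsection{The SFL Framework}
\subsubsection{Global Model and Objective}
A parameter vector $\bx$ consists of layers $[\bx]_1,\dots,[\bx]_L$. The projection $P_l$ keeps the first $l$ layers and sets the others to zero. Client $i\in\{1,\dots,N\}$ has cut layer $L_c^i$. We put $L_c=\max_iL_c^i$ and $P=P_{L_c}$. The objective is
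\begin{equation}
f=\sum_{i=1}^N m_if_i,\qquad m_i>0,\qquad \sum_{i=1}^N m_i=1,
\end{equation}
and $m_i=1/N$ gives the objective displayed in~\cite{wei}. Stochastic gradients are unbiased, that is, $\E_{\xi_i}\nabla F_i(\bx;\xi_i)=\nabla f_i(\bx)$. Training starts from a fixed $\bw^0$ with $\vartheta=f(\bw^0)-\inf f<\infty$.

\subsubsection{Client Sampling}
In round $t$, indices $J_1^t,\dots,J_K^t$ are drawn independently from a distribution $(q_1,\dots,q_N)$ with all $q_i>0$. A client may be drawn more than once.

\subsubsection{Training Process}
In round $t$, client $i$ has a mini-batch $\xi_i^t$ and three independent Bernoulli success flags $s_{u,i}^t$, $s_{d,i}^t$, $s_{a,i}^t$. Their failure probabilities are $p_i,\varphi_i,a_i\in[0,1)$. These variables are defined whether or not the client is sampled. Layer $j$ is delivered when $s_{ij}^t=1$, which has probability $\pi_{ij}$, where
\begin{equation}
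(s_{ij}^t,\pi_{ij})=
\begin{cases}
(s_{u,i}^ts_{d,i}^ts_{a,i}^t,\ 1/\kappa_i), & j\le L_c^i,\\
(s_{u,i}^t,\ 1-p_i), & j>L_c^i,
\end{cases}
\end{equation}
and $1/\kappa_i=(1-p_i)(1-\varphi_i)(1-a_i)$.

The draws are \emph{fresh}: the indices, the flags, and the mini-batches of a round form three mutually independent families, independent of all earlier rounds. The flags of different clients may be correlated, and so may their mini-batches.

Let $\bw_i^t$ be the full model of client $i$, and let $\bg_i^t=\nabla F_i(\bw_i^{t-1};\xi_i^t)$. The local and global update directions are
\begin{equation}\label{eq:directions}
[\bu_i^t]_j=\frac{s_{ij}^t}{\pi_{ij}}[\bg_i^t]_j,\qquad
\bv^t=\frac1K\sum_{k=1}^K\frac{m_{J_k^t}}{q_{J_k^t}}\,\bu_{J_k^t}^t .
\end{equation}
With $t_0=I\lfloor t/I\rfloor$ denoting the latest aggregation round, the models evolve by
\begin{align}
\bw^t&=\bw^{t-1}-\gamma\bv^t,\label{eq:global}\\
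P\bw_i^t&=P\bw^{t_0}-\gamma\sum_{\tau=t_0+1}^{t}P\bu_i^\tau,\label{eq:local}
\end{align}
and $\bw_i^t$ agrees with $\bw^t$ on the shared layers $j>L_c$.

\subsection{Relation to the Original Formulation}\label{sec:relation}
On the first $L_c$ layers, \eqref{eq:global} and~\eqref{eq:local} are the two recursions from which the proof in~\cite[Appendix~A]{wei} starts. That appendix applies all three flags to each of these layers, which is our case $L_c^i=L_c$. We also allow the unequal cuts of its system model. On the shared layers, \eqref{eq:global} is the server update of~\cite[Algorithm~1]{wei}.

The system model of~\cite{wei} samples clients in every round, and its proof replaces each normalized flag by its mean in every round. Fresh draws make this explicit. The pseudocode in~\cite{wei} instead draws the clients and the aggregation flags once per interval. The two versions coincide for $I=1$, and Section~\ref{sec:held} shows that the stated bound is false in general for the second.

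\section{Convergence Analysis}\label{sec:analysis}
\subsection{The Convergence Bound}
We use the smoothness and layerwise second-moment assumptions of~\cite{wei}. The additional assumption made there, that the gradient of layer $j$ has variance at most $\sigma_j^2$, is not needed.

\begin{assumption}[Smoothness]\label{asp:smooth}
Every $f_i$ has a $\beta$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Bounded second moments]\label{asp:moment}
For all $i$, $j$, and $\bx$, we have $\E_{\xi_i}\|[\nabla F_i(\bx;\xi_i)]_j\|^2\le G_j^2$.
\end{assumption}

Sampling and failures enter the analysis only through
\begin{equation}\label{eq:V}
V_l=\sum_{i=1}^N\sum_{j=1}^{l}\frac{m_i^2G_j^2}{q_i\pi_{ij}} .
\end{equation}

\begin{lemma}\label{lem:moment}
Under Assumption~\ref{asp:moment}, for all $t\ge1$ and $l\le L$, each of the random variables
\[
\|P_l\bv^t\|\qquad\text{and}\qquad\sum_{i=1}^N m_i\|P_l\bu_i^t\|
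\]
has second moment at most $V_l$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:smooth} and~\ref{asp:moment}, for every $\gamma>0$ and all integers $K,I,R\ge1$,
\begin{multline}\label{eq:main}
\frac1R\sum_{t=1}^R\E\|\nabla f(\bw^{t-1})\|^2\\
\le\frac{2\vartheta}{\gamma R}+\beta\gamma V_L+4\beta^2\gamma^2(I-1)^2V_{L_c}.
\end{multline}
For any $\sigma_j^2\ge0$, the right-hand side is at most the bound of~\cite[Theorem~1]{wei}, namely
\begin{align}
\mathcal U={}&\frac{2\vartheta}{\gamma R}
+\beta\gamma\sum_{i=1}^N\frac{m_i^2}{q_i}\bigg\{\kappa_i\sum_{j\le L_c}(\sigma_j^2+G_j^2)\notag\\
&\hspace{7em}+\frac{1}{1-p_i}\sum_{j>L_c}(\sigma_j^2+G_j^2)\bigg\}\notag\\
&+2\beta^2\gamma^2I^2\sum_{i=1}^N\frac{m_i^2}{q_i}(NM+\kappa_i)\sum_{j\le L_c}G_j^2,\label{eq:U}
\end{align}
where $M=\max_i m_i^2\kappa_i/q_i$.
\end{theorem}
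\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

\begin{corollary}
Let $\Delta$ be the sum of the last two terms of~\eqref{eq:main}, and let $\varepsilon>\Delta$. The left-hand side of~\eqref{eq:main} is at most $\varepsilon$ whenever $R\ge2\vartheta/(\gamma(\varepsilon-\Delta))$.
\end{corollary}

\textbf{Insight 1:} The bound depends on $q_i$ and $\pi_{ij}$ only through their product, so not being sampled acts as a fourth kind of failure. Moreover, $\Delta=\sum_i m_i^2C_i/q_i$ with coefficients $C_i$ that do not depend on the sampling distribution. In the absence of a latency constraint, Cauchy--Schwarz shows that $q_i\propto m_i\sqrt{C_i}$ minimizes the bound, as in classical importance sampling~\cite{zhaozhang}.

\textbf{Insight 2:} The proof uses the local steps only through the second estimate in Lemma~\ref{lem:moment}. Theorem~\ref{thm:main} therefore also holds if unsampled clients stay idle, since this replaces some local steps by zero. It likewise holds if the local steps omit the factor $s_{a,i}^t/(1-a_i)$, since the lemma then applies to them with larger delivery probabilities.

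\subsection{Comparison with Earlier Proofs}
Table~\ref{tab:compare} lists the steps that are removed. The proofs in~\cite{wei,yu} first bound the mean squared drift of each client and then average over clients. In~\cite{wei}, this order produces a product of two sampling factors, one of which is then bounded by $NM$. We average the step lengths before squaring, so that Lemma~\ref{lem:moment} already supplies the estimate. The mean--variance decomposition in~\cite{yu} does buy a speedup in the number of workers, but no such speedup is asserted in~\eqref{eq:U}.

\begin{table}[t]
\centering
\caption{Ingredients of the Proofs.}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & \cite{wei} & \cite{yu} & Here\\
\midrule
Covers sampling, failures, splitting & yes & no & yes\\
\midrule
Drift lemma for each client & yes & yes & no\\
Mean--variance decomposition & yes & yes & no\\
Separate server-side estimates & yes & -- & no\\
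Condition $\gamma\le1/\beta$ & no & yes & no\\
\bottomrule
\end{tabular}
\end{table}

The shorter proof also avoids two unjustified steps in~\cite[Appendix~B]{wei}. First, that argument sets the server-side gradient error to zero because the server-side parameters agree. However, the server-side gradient also depends on the client-side parameters. We apply smoothness to the whole gradient. Second, it replaces $\nabla f$ by a sampled average inside a squared norm. We take the conditional expectation before forming that norm.

\section{Draws Held over an Aggregation Interval}\label{sec:held}
In this section, we show that fresh draws cannot be dropped from Theorem~\ref{thm:main}, and we then give a bound that is valid without them.

\subsection{A Counterexample}
\begin{theorem}\label{thm:counter}
Suppose that either (i) the client indices or (ii) the aggregation flags in~\eqref{eq:directions}--\eqref{eq:local} are drawn only once per interval. In each case, for every $I\ge400$, there is an instance with exact gradients that satisfies Assumptions~\ref{asp:smooth} and~\ref{asp:moment}, has $\mathcal U\le20/I^2$ for all $R$, and has
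\[
\liminf_{t\to\infty}\E\|\nabla f(\bw^t)\|^2\ge\frac1{17I}>\frac{20}{I^2}.
\]
\end{theorem}

\begin{proof}
Take a scalar model with $L=L_c=K=1$ and $w^0=0$. There are two clients, labeled $i=\pm1$, with $m_i=q_i=1/2$ and $p_i=\varphi_i=0$. Let $f_i(x)=H(x-i)$, where $H(0)=0$ and $H'(x)=\max\{-2,\min\{x,2\}\}$. Then $\beta=1$, $G_1^2=4$, and $\sigma_1=\vartheta=0$. On $[-1,1]$ we have $f_i'(x)=x-i$ and $f'(x)=x$.

Put $\eta=I^{-2}$. In case~(i), let $a_i=0$ and $\gamma=\eta$. In case~(ii), let $a_i=1/2$, with independent flags, and $\gamma=\eta/2$. In both cases, \eqref{eq:U} gives $\mathcal U\le4\eta+16\eta^2I^2=20/I^2$.

Consider an interval starting at $y=w^{t_0}\in[-1,1]$. Let $s_{\pm1}$ be its aggregation flags and $i_1,\dots,i_I$ its sampled clients. Solving the recursions gives, for $0\le r\le I$,
\[
w^{t_0+r}=y+\sum_{h=1}^r c_hs_{i_h}(i_h-y)=(1-\alpha_r)y+\zeta_r,
\]
where $c_h=\eta(1-\eta)^{h-1}$, $\alpha_r=\sum_{h\le r}c_hs_{i_h}$, and $\zeta_r=\sum_{h\le r}c_hs_{i_h}i_h$. With $\lambda=(1-\eta)^I$, we have $|\zeta_r|\le\alpha_r\le1-\lambda$. Thus the global model stays in $[-1,1]$, as do the local models, which lie between $y$ and $\pm1$. The pair $(\alpha_r,\zeta_r)$ is independent of $y$, and $\E y=0$ by symmetry. Hence
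\begin{equation}\label{eq:lower}
\E[(w^{t_0+r})^2]\ge\lambda^2\,\E[y^2]+\E[\zeta_r^2].
\end{equation}

In case~(i), $|\zeta_I|=1-\lambda$. In case~(ii), $\E[\zeta_I\mid s_1,s_{-1}]=(1-\lambda)(s_1-s_{-1})/2$. Either way, $\E[\zeta_I^2]\ge(1-\lambda)^2/8$. Iterating~\eqref{eq:lower} with $r=I$ gives
\[
\liminf_{n\to\infty}\E[(w^{nI})^2]\ge\frac{(1-\lambda)^2}{8(1-\lambda^2)}\ge\frac{1-\lambda}{16}.
\]
One more application of~\eqref{eq:lower} gives $\liminf_t\E[(w^t)^2]\ge\lambda^2(1-\lambda)/16$. Since $1-1/I\le\lambda\le I/(I+1)$, this is at least $1/(17I)$ for $I\ge400$.
\end{proof}

\subsection{A Corrected Bound}
In~\cite[Algorithm~1]{wei}, both the indices and the aggregation flags are drawn once per interval, and these flags act only at the Fed server. Accordingly, replace $\bu_i^\tau$ in~\eqref{eq:local} by $\tilde\bu_i^\tau$, the same vector without the factor $s_{a,i}^\tau/(1-a_i)$. Then $\bw^{nI}$, as defined by~\eqref{eq:global}, is the model after the $n$th aggregation.

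\begin{theorem}\label{thm:held}
For this process, let Assumptions~\ref{asp:smooth} and~\ref{asp:moment} hold, let $I$ divide $R$, and put $S=\sum_i m_i^2/q_i$. Then
\begin{multline*}
\frac IR\sum_{n=0}^{R/I-1}\E\|\nabla f(\bw^{nI})\|^2\\
\le\frac{2\vartheta}{\gamma R}+\beta\gamma IV_L+\beta^2\gamma^2(I-1)^2SV_L .
\end{multline*}
\end{theorem}

\begin{proof}
Condition on all rounds up to $t_0=nI$, and let $t_0<t\le t_0+I$. Let $J$ be any one of the $K$ held indices and $\omega=m_J/q_J$, so that $\E[\omega^2]=S\ge(\E\omega)^2=1$.

The current aggregation flags have not affected the local models $\bw_i^{t-1}$. Hence the flags and mini-batches of round $t$ are independent of the indices and these models taken together. The calculation~\eqref{eq:one} therefore still applies, and gives $\E\|\bv^t\|^2\le V_L$ and $\E\|\omega\tilde\bu_J^t\|^2\le V_L$. For the same reason, $\E\bv^t-\nabla f(\bw^{t_0})$ is the average over the $K$ indices of
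\[
\E\big[\omega\big(\nabla f_J(\bw_J^{t-1})-\nabla f_J(\bw^{t_0})\big)\big].
\]
By smoothness and Cauchy--Schwarz, this vector has norm at most
\[
\beta\gamma\sum_{\tau=t_0+1}^{t-1}\E\big[\omega\|\tilde\bu_J^\tau\|+\omega\|\bv^\tau\|\big]
\le2\beta\gamma(t-1-t_0)\sqrt{SV_L}.
\]
Thus $\bd=I^{-1}\sum_{t=t_0+1}^{t_0+I}\bv^t$ has second moment at most $V_L$, and its mean is within $\beta\gamma(I-1)\sqrt{SV_L}$ of $\nabla f(\bw^{t_0})$. Apply~\eqref{eq:descent} with step size $\gamma I$ to $\bw^{t_0+I}=\bw^{t_0}-\gamma I\bd$, take expectations, and sum over $n$.
\end{proof}

In the instances of Theorem~\ref{thm:counter}, this bound is of order $1/I$, which matches the lower bound. The extra factor $I$ in the second term is therefore necessary up to a constant.

\section{Conclusion}\label{sec:conclusion}
We have derived the convergence bound for SFL with unstable clients from one second-moment calculation and the standard descent inequality. The resulting bound is sharper than the original and separates across clients. We have also shown that holding the draws over an aggregation interval multiplies the noise term by the length of the interval. It remains to be tested whether optimizing the sharper bound improves client sampling and model splitting in practice.

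\appendices

\section{Proof of Lemma~\ref{lem:moment}}\label{app:lemma}
We omit the superscript $t$. Let $\bz_k=(m_{J_k}/q_{J_k})\bu_{J_k}$ be the update from the $k$th draw. Its $j$th layer equals $m_i[\bg_i]_j/(q_i\pi_{ij})$ on the event $\{J_k=i,\ s_{ij}=1\}$, which has probability $q_i\pi_{ij}$. It vanishes outside these $N$ disjoint events. Conditioning on such an event and on the local model leaves the law of the mini-batch unchanged, so Assumption~\ref{asp:moment} gives
\begin{equation}\label{eq:one}
\E\|P_l\bz_k\|^2\le\sum_{i=1}^N\sum_{j=1}^l q_i\pi_{ij}\Big(\frac{m_i}{q_i\pi_{ij}}\Big)^2G_j^2=V_l .
\end{equation}
By the triangle inequality, and because $J_1$ is independent of $(\bu_1,\dots,\bu_N)$,
\begin{align*}
\|P_l\bv\|&\le\frac1K\sum_{k=1}^K\|P_l\bz_k\|,\\
\sum_{i=1}^N m_i\|P_l\bu_i\|&=\E\big[\,\|P_l\bz_1\|\,\big|\,\bu_1,\dots,\bu_N\big].
\end{align*}
Both claims now follow from~\eqref{eq:one} by Jensen's inequality.\hfill$\square$

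\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
\emph{Bias.} Condition on the first $t$ rounds. Averaging~\eqref{eq:directions} over the indices, the flags, and the mini-batches shows that $\bv^{t+1}$ has conditional mean $\sum_i m_i\nabla f_i(\bw_i^t)$. Write this mean as $\nabla f(\bw^t)+\bb^t$. By~\eqref{eq:global} and~\eqref{eq:local}, we have $\bw_i^t-\bw^t=\gamma\sum_{\tau=t_0+1}^tP(\bv^\tau-\bu_i^\tau)$. Assumption~\ref{asp:smooth} then gives
\begin{align*}
\|\bb^t\|&\le\beta\sum_{i=1}^N m_i\|\bw_i^t-\bw^t\|\\
&\le\beta\gamma\sum_{\tau=t_0+1}^t\Big(\|P\bv^\tau\|+\sum_{i=1}^N m_i\|P\bu_i^\tau\|\Big).
\end{align*}
The sum consists of at most $2(I-1)$ of the variables in Lemma~\ref{lem:moment}, with $l=L_c$. Since $(x_1+\dots+x_n)^2\le n(x_1^2+\dots+x_n^2)$, taking total expectations yields
\begin{equation}\label{eq:bias}
\E\|\bb^t\|^2\le4\beta^2\gamma^2(I-1)^2V_{L_c}.
\end{equation}

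\emph{Descent.} Fix $\bx$, and let $\bd$ be a square-integrable random vector with mean $\nabla f(\bx)+\bb$. Since $f$ is $\beta$-smooth,
\[
\E f(\bx-\gamma\bd)\le f(\bx)-\gamma\langle\nabla f(\bx),\E\bd\rangle+\frac{\beta\gamma^2}{2}\E\|\bd\|^2 .
\]
Using $-2\langle\nabla f(\bx),\bb\rangle\le\|\nabla f(\bx)\|^2+\|\bb\|^2$ and rearranging, we obtain
\begin{multline}\label{eq:descent}
\|\nabla f(\bx)\|^2\le\frac2\gamma\big(f(\bx)-\E f(\bx-\gamma\bd)\big)\\
+\beta\gamma\,\E\|\bd\|^2+\|\bb\|^2 .
\end{multline}
Apply this conditionally on the first $t$ rounds, with $\bx=\bw^t$ and $\bd=\bv^{t+1}$. Take total expectations, which are finite because the iterates are square integrable by Lemma~\ref{lem:moment}, and average over $t=0,\dots,R-1$. The first term telescopes to at most $2\vartheta/(\gamma R)$. The second is at most $\beta\gamma V_L$ by Lemma~\ref{lem:moment}, and the third is bounded by~\eqref{eq:bias}. This proves~\eqref{eq:main}.

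\emph{Comparison with $\mathcal U$.} We have $1/\pi_{ij}\le\kappa_i$ for $j\le L_c$, and $\pi_{ij}=1-p_i$ for $j>L_c$. Hence $\beta\gamma V_L$ is at most the second term of~\eqref{eq:U}, and $V_{L_c}\le A\sum_{j\le L_c}G_j^2$ with $A=\sum_i m_i^2\kappa_i/q_i$. Now $A\le NM$, and Cauchy--Schwarz gives $\sum_i m_i^2/q_i\ge(\sum_i m_i)^2=1$. Therefore
\[
2A\le NM+A\le\sum_{i=1}^N\frac{m_i^2}{q_i}(NM+\kappa_i),
\]
so the third term of~\eqref{eq:main} is at most the third term of~\eqref{eq:U}.\hfill$\square$

\end{document}
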